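\documentclass[fleqn,10pt]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\DeclareMathOperator{\soft}{soft}
\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\xh}{\ensuremath{\hat{x}}}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Derivation of the Threshold Function for Sparsity Within and Across Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayram and Bulek showed that the threshold function of their penalty for sparsity within and across groups is a rescaled soft threshold whose level depends on the data. We give a short proof of this result. The penalty is affine in the magnitude of each variable, so every component of a minimizer is given by a scalar soft threshold. Adding up the components yields the level in closed form, and with it the uniqueness of the minimizer. The proof needs no convexity of the cost, no subgradients or multipliers, and no preliminary study of signs or ordering. It applies unchanged to complex coefficients and to sub-groups. We also recover the rules for finding the number of non-zeros and the bounds on the parameters.
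\end{abstract}

\section{Introduction}\label{sec:intro}

In many sparse signals, such as the harmonics of speech or the reflections in a seismic trace, the non-zeros stand apart from each other. To promote this pattern, Bayram and Bulek \cite{BB} split the coefficients into disjoint groups and charge each group $x\in\mathbb{C}^n$ the penalty
\begin{equation}\label{eqn:P}
P_{\gamma}(x) = \|x\|_1 + \gamma \sum_{i<m} |x_i|\,|x_m|, \qquad \gamma \geq 0.
\end{equation}
Their algorithms rest on the threshold function $T_{\lambda,\gamma}$, which maps $z$ to the minimizer of
\begin{equation}\label{eqn:C}
C(x) = \frac{1}{2}\|z-x\|_2^2 + \lambda\,P_{\gamma}(x), \qquad \lambda \geq 0.
\end{equation}
The main result of \cite{BB} (Prop.~3 there, together with Prop.~1 and Lemma~1) describes this map for $\lambda\gamma<1$:
\begin{itemize}
\item The minimizer exists and is unique.
\item It is a rescaled soft threshold of $z$, at a level $h(k)$ computed from the $k$ largest magnitudes in $z$, where $k$ is the number of non-zeros in the minimizer.
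\item A linear or a binary search finds $k$.
\end{itemize}

We prove these statements from one observation. The sum in \eqref{eqn:P} has no diagonal terms, so in any single variable, \eqref{eqn:C} is the ordinary soft thresholding problem. The first two statements follow in one paragraph (Prop.~\ref{prop:main}) and the third in a few more lines (Prop.~\ref{prop:search}). Our contribution is the proof, and we claim no novelty for the formulas.

\subsection*{Related Work}

The derivation in \cite{BB} starts by expressing $P_{\gamma}$ through $\|x\|_1^2-\|x\|_2^2$, which gives strict convexity of $C$. Three separate comparison arguments then control the signs, the order and the ties in the minimizer. After that, the subgradient conditions are solved as a linear system on the support. The searches, the complex case and the sub-group case each receive a further proof. A later paper \cite{B17} obtains uniqueness for more general pairwise weights by passing to a strictly convex quadratic program on the non-negative orthant.

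On that orthant, the problem is a shifted and rescaled form of the proximity problem for $\|x\|_1^2$, the Elitist or Exclusive Lasso penalty \cite{Kow,Mar}, \cite[Lemma~6.70]{Beck}. The closest derivation that we know is that of Lin, Yuan, Sun and Toh \cite[Props.~3.1--3.3]{Lin}. They prove a sign lemma, reduce to the orthant, and solve the Karush--Kuhn--Tucker system. They then compare the candidate levels with each other to show that the correct one is the largest, and they take uniqueness from convexity. The maximum in \eqref{eqn:max} below is the counterpart of their formula. Yu and Huang \cite{YH} recently computed the proximity operator of $\|x\|_1^2-\eta\|x\|_2^2$, also by way of a problem on the orthant.

Both of our ingredients have been used before. Soft thresholding one variable at a time is the coordinate descent step for the Lasso \cite{FHHT}. Coordinate descent has been applied to pairwise product penalties \cite{TSF}, and used to approximate the Exclusive Lasso threshold iteratively \cite{CA}. Summing thresholded components to find the level is shared by \cite{BB,Lin} and is classical for projection onto a simplex \cite{HWC}, where partial sums are also known to bound the level from below \cite{Con}. Here, we solve the coordinate equations exactly instead of iterating them. This replaces the sign and order lemmas, the reduction to the orthant, and the multipliers or subgradients. One inequality then replaces both the convexity argument and the comparison of candidate levels.

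\subsection*{Notation and Preliminaries}

Since the groups are disjoint, we work with a single group. We write $a_+=\max(a,0)$ and assume throughout that
\begin{equation}
\mu := \lambda\gamma < 1.
\end{equation}
For $t\geq 0$, we set $\soft(v,t)=(|v|-t)\,v/|v|$ if $|v|>t$, and $\soft(v,t)=0$ otherwise. On a group, $\soft$ acts componentwise.

The cost does not depend on how the components are labelled, so we label them such that $|z_1|\geq\cdots\geq|z_n|$. We also set $|z_0|=\infty$ and $|z_{n+1}|=0$. The candidate levels of \cite{BB} are
\begin{equation}\label{eqn:h}
h(j)=\frac{(1-\mu)\lambda+\mu\sum_{i=1}^{j}|z_i|}{1+(j-1)\mu}, \qquad 0\leq j\leq n.
\end{equation}
All the denominators are positive, and $h(0)=\lambda$. Statement numbers in \cite{BB} refer to the arXiv version.

\subsection*{Outline}

Section~\ref{sec:threshold} derives the threshold function, first in one variable and then in $n$ variables, and continues with the role of the parameters and the extensions. Section~\ref{sec:conc} concludes.

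\section{The Threshold Function}\label{sec:threshold}

\subsection{The Threshold Function in One Variable}

We need only the standard fact below. For use in Sec.~\ref{sec:ext}, we state it in a Euclidean space $E$ with norm $|\cdot|$.

\begin{lem}\label{lem:soft}
For $v\in E$ and $t\geq 0$, the only minimizer of $\phi(u)=\frac12|v-u|^2+t|u|$ is $s=\soft(v,t)$.
\begin{proof}
The residual $r=v-s$ satisfies $|r|\leq t$ and $\langle r,s\rangle=t|s|$. Hence $\phi(u)-\phi(s)=\frac12|u-s|^2+t|u|-\langle r,u\rangle\geq\frac12|u-s|^2$.
\end{proof}
\end{lem}

\subsection{The Threshold Function on $\R^n$}

The following proposition is the main result.

\begin{prop}\label{prop:main}
The cost $C$ has exactly one minimizer $\xh=T_{\lambda,\gamma}(z)$. If $k$ is its number of non-zeros, then
\begin{align}
\xh &= (1-\mu)^{-1}\soft\bigl(z,h(k)\bigr), \label{eqn:formula}\\
h(k) &= \max_{0\leq j\leq n} h(j). \label{eqn:max}
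\end{align}
\begin{proof}
Since $C$ is continuous and $C(x)\geq\frac12\|z-x\|_2^2$, it has a minimizer. Let $x$ be any minimizer, let $k$ be its number of non-zeros, and put $\tau=\lambda+\mu\|x\|_1$. With the other components held fixed, the cost of a value $u$ in position $i$ is, up to a constant,
\begin{equation*}
\frac12|z_i-u|^2+\Bigl(\lambda+\mu\sum_{m\neq i}|x_m|\Bigr)|u|.
\end{equation*}
So by Lemma~\ref{lem:soft},
\begin{equation}\label{eqn:coord}
x_i=\soft\bigl(z_i,\,\tau-\mu|x_i|\bigr).
\end{equation}
If $x_i=0$, this says that $|z_i|\leq\tau$. Otherwise, it says that $x_i$ has the direction of $z_i$ and that $|z_i|-\tau=(1-\mu)|x_i|>0$. In both cases,
\begin{equation}\label{eqn:common}
(1-\mu)\,x_i=\soft(z_i,\tau).
\end{equation}
In particular, $|z_i|>\tau$ exactly for $i\leq k$. Now add the magnitudes in \eqref{eqn:common} and multiply by $\mu$. For $0\leq j\leq n$, we get
\begin{equation}\label{eqn:sum}
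\begin{split}
(1-\mu)(\tau-\lambda)&=\mu\sum_{i=1}^{n}\bigl(|z_i|-\tau\bigr)_+\\
&\geq\mu\sum_{i=1}^{j}\bigl(|z_i|-\tau\bigr),
\end{split}
\end{equation}
with equality for $j=k$. Solved for $\tau$, this reads $\tau\geq h(j)$, with equality for $j=k$. Thus $\tau=h(k)=\max_j h(j)$. The maximum depends only on $z$ and the parameters, so by \eqref{eqn:common}, all minimizers coincide.
\end{proof}
\end{prop}

From here on, $\tau=h(k)$ denotes the level in \eqref{eqn:formula}. By \eqref{eqn:max}, it can be computed without knowing $k$. To justify the searches in \cite{BB} as well, we show that their tests compare a magnitude with $\tau$.

\begin{prop}\label{prop:search}
For $0\leq j\leq n$,
\begin{enumerate}[(a)]
\item $|z_{j+1}|>h(j)$ if and only if $j<k$,
\item $|z_j|>h(j)$ if and only if $j\leq k$.
\end{enumerate}
\begin{proof}
The function
\begin{equation}\label{eqn:F}
F(t)=(1-\mu)(t-\lambda)-\mu\sum_{i=1}^n\bigl(|z_i|-t\bigr)_+
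\end{equation}
is strictly increasing, and $F(\tau)=0$ by \eqref{eqn:sum}. For real $t$ with $|z_{j+1}|\leq t\leq|z_j|$, it equals $\bigl(1+(j-1)\mu\bigr)\bigl(t-h(j)\bigr)$. For such $t$, therefore, $t>h(j)$ if and only if $t>\tau$. Take $t=|z_{j+1}|$ for (a) and $t=|z_j|$ for (b). The case $j=0$ of (b) holds by convention.
\end{proof}
\end{prop}

By (a), a linear search that stops at the first $j$ with $|z_{j+1}|\leq h(j)$ returns $k$. Together, (a) and (b) decide whether a trial value $j$ lies below, at, or above $k$. Bisection thus finds $k$ in $O(\log n)$ tests, once the sorted partial sums are available. These are Algorithms~1 and~2 of \cite{BB}. Lemma~1 of \cite{BB} becomes the statement that $j<k$ implies $j-1<k$, and $j>k$ implies $j+1>k$.

The shrinkage and order properties in \cite[Prop.~2]{BB} are now consequences of the derivation. The threshold in \eqref{eqn:coord} is non-negative, so $\xh_i=c_i z_i$ for some $c_i\in[0,1]$. By \eqref{eqn:common}, $|\xh_i|$ is a non-decreasing function of $|z_i|$, and this function is the same for all $i$.

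\subsection{The Role of the Parameters}

We next recover Props.~4 and~5 of \cite{BB}. For $1\leq j\leq n$, let $\mu_j=0$ if $|z_j|\leq\lambda$, and otherwise let
\begin{equation}\label{eqn:muj}
\mu_j=\frac{|z_j|-\lambda}{|z_j|-\lambda+\sum_{i<j}\bigl(|z_i|-|z_j|\bigr)}.
\end{equation}
Also let $\mu_0=1$ and $\mu_{n+1}=0$.

\begin{prop}\label{prop:param}
For $0\leq j\leq n$, the following hold.
\begin{enumerate}[(a)]
\item If $\mu>0$ and $|z_{j+1}|>h(j)$, then $h(j)<h(j+1)<|z_{j+1}|$.
\item $\xh$ has exactly $j$ non-zeros if and only if $\mu_{j+1}\leq\mu<\mu_j$.
\end{enumerate}
\begin{proof}
See Appendix~\ref{sec:proofparam}.
\end{proof}
\end{prop}

The lower bound in (b) is written as a strict inequality in \cite{BB}, but equality must be allowed. For example, $z=(3,2)$, $\lambda=1$ and $\gamma=1/2$ give $\xh=(2,0)$ and $\mu=\mu_2$.

Two special cases are worth noting. First, $\xh=0$ exactly when $|z_1|\leq\lambda$. Second, if $|z_1|>\max(\lambda,|z_2|)$, then $\mu_2<1=\mu_1$. For every $\mu\in[\mu_2,1)$, only the largest component then survives, and \eqref{eqn:coord} gives $\xh_1=\soft(z_1,\lambda)$. This is the limiting behavior as $\gamma\to1/\lambda$ described in \cite{BB}.

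\subsection{Extension to $\mathbb{C}^n$ and to Sub-Groups}\label{sec:ext}

The proofs above use the components only through Lemma~\ref{lem:soft} and through their magnitudes and directions. They therefore hold word for word if $x_i$ and $z_i$ belong to a finite-dimensional Euclidean space $E_i$, with $|\cdot|$ its norm, $\|x\|_1=\sum_i|x_i|$ and $\|x\|_2^2=\sum_i|x_i|^2$. The choice $E_i=\mathbb{C}\cong\R^2$ gives the complex threshold function. Taking $E_i$ to be the space of the $i$-th sub-group gives the hybrid threshold function of \cite{BB}.

The level \eqref{eqn:max} depends on $z$ only through $w=(|z_1|,\ldots,|z_n|)$. So with $\hat{w}=T_{\lambda,\gamma}(w)$, formula \eqref{eqn:formula} becomes
\begin{equation}
\xh_i=\begin{cases}
(\hat{w}_i/w_i)\,z_i, & \text{if } w_i>0,\\
0, & \text{if } w_i=0.
\end{cases}
\end{equation}
This is Props.~6 and~7 of \cite{BB}.

\section{Conclusion}\label{sec:conc}

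We obtained the threshold function of \cite{BB}, over the full range $\lambda\gamma<1$, by minimizing in one variable and adding up the results. The weak convexity of $P_{\gamma}$ remains important for the convex denoising formulation in \cite{BB}, but it is not needed to define or to compute the threshold function. Our argument used only that $x$ is optimal in each component separately. It thus also shows that every point with this property is the global minimizer.

\appendices

\section{Proof of Prop.~\ref{prop:param}}\label{sec:proofparam}

\begin{enumerate}[(a)]
\item The hypothesis forces $j<n$, since $h(n)\geq0$. By \eqref{eqn:h},
\begin{equation*}
h(j+1)=\frac{\bigl(1+(j-1)\mu\bigr)\,h(j)+\mu\,|z_{j+1}|}{1+j\mu}.
\end{equation*}
This is an average of $h(j)$ and $|z_{j+1}|$ with positive weights, so it lies strictly between them.

\item It suffices to show, for $1\leq j\leq n$, that $\xh_j\neq0$ if and only if $\mu<\mu_j$. If $|z_j|\leq\lambda$, both statements are false, because $\tau\geq\lambda$ and $\mu_j=0$. If $|z_j|>\lambda$, let $D>0$ be the denominator in \eqref{eqn:muj}. Then \eqref{eqn:F} gives
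\begin{equation*}
F(|z_j|)=|z_j|-\lambda-\mu D=D\,(\mu_j-\mu).
\end{equation*}
Finally, $\xh_j\neq0$ if and only if $|z_j|>\tau$, that is, if and only if $F(|z_j|)>0$.
\end{enumerate}

\end{document}
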